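# On the complexity of the gradient method beyond quadratic termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many efficient stepsizes for the gradient method are derived by requiring finite termination on low-dimensional quadratics, and are then applied to general functions. We determine how much of this property survives when the objective is only smooth and strongly convex. In dimension $n$ and with condition number $\kappa$, the best stepsize rule needs $\Theta((\log\kappa)^{n-1})$ iterations in the worst case to halve the distance to the minimizer, with constants depending only on $n$. Our main result is the lower bound. It holds for every deterministic or randomized rule that inspects the objective only near the iterates. The stepsizes may have any sign and size, and the rule may be told the minimizer in advance. Hence no such rule makes the number of iterations polynomial in $n$ and $\log\kappa$, as it is for cutting plane methods. A method that adaptively mixes long and short steps shows that the exponent $n-1$ is exact.

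## 1 Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$
and the gradient method
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{2}$$
We denote by $\mathcal F_n(\mu,L)$ the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. The minimizer is $x^*$ and the condition number is $\kappa=L/\mu$.

When $f$ is quadratic, taking the reciprocals of the Hessian eigenvalues as stepsizes solves (1) in $n$ iterations, whatever $\kappa$ is. This fact has become a design principle. Yuan [18] derived a stepsize from the requirement of termination on two-dimensional quadratics, and Dai and Yuan [4] built an efficient monotone method on it. Huang, Dai, Liu and Zhang [11] brought the principle to the nonmonotone method of Barzilai and Borwein (BB) [2]. They inserted short monotone steps that give two-dimensional termination, and reported clear gains on general nonlinear problems as well. Further stepsizes with two- and three-dimensional termination appear in [10, 17].

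Behind this work lies the expectation that good stepsizes can dispose of a few ill-conditioned directions at little cost, even when $f$ is not quadratic. In this paper we find that cost, for all stepsize rules at once.

By a *stepsize rule* we mean any way of choosing real numbers $\alpha_k$ such that $\alpha_k$ is the same for any two functions that coincide near each of $x_0,\dots,x_k$. The rule may use $n,\mu,L$, random bits, unlimited memory, and all derivatives that exist at the iterates. Examples are the BB stepsizes, the rules ANGR1 and ANGR2 of [11], and all predetermined schedules. Line searches that evaluate $f$ at additional points are not included. On quadratics, a rule in this sense can terminate in $n$ steps.

Much is known when the dimension is unrestricted. The silver stepsizes of Altschuler and Parrilo [1] halve the error in $O(\kappa^{0.7865})$ steps. Jeong and Hong [12] proved that the silver exponent is optimal among deterministic predetermined schedules, and Divilkovskiy [7] improved it by adaptive and randomized rules. The $\Omega(\sqrt\kappa)$ lower bound of Nemirovski and Yudin [15] covers adaptive rules, but its dimension grows with $\kappa$.

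For structured functions, interleaving long and short steps gives polylogarithmic bounds. See Kelner et al. [13] for sums of non-interacting functions at different scales, and Davis, Drusvyatskiy and Jiang [6] for functions with quartic growth. The lower bound in [13] also contains a power of $\log\kappa$, but its dimension is again unrestricted.

In fixed dimension, the method of centers of gravity halves the error with $O(n\log(2\kappa))$ gradients [15]. No lower bound that applies to all first-order methods can exceed this. Goffin [8] proved non-polynomiality for one particular iteration, the relaxation method for linear inequalities. We know of no earlier result that excludes a polynomial bound for every adaptive choice of $\alpha_k$.

We prove that every stepsize rule needs
$$\left\lfloor \frac{\log_2\kappa}{C\,5^n}\right\rfloor^{\,n-1} \tag{3}$$
iterations to reduce $\|x_k-x^*\|$ by even one percent, where $C$ is an absolute constant. This remains true if the rule knows $x^*$ and $f(x^*)$. The difficulty therefore lies in steering the iterates along gradients, and not in locating the solution. We also show that $O((\log\kappa)^{n-1})$ iterations suffice to halve the distance. Thus, beyond quadratics, each additional dimension costs exactly one factor of $\log\kappa$.

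In Section 2 we construct random functions that force nested bisections when the steps are bounded. In Section 3 we remove the bound on the steps and prove (3). Section 4 gives a method that attains the exponent, and Section 5 concludes.

## 2 Derivation of hard functions

### 2.1 Motivation

We first describe the construction informally. Let the coordinates $X_1,\dots,X_{n-1}$ have widely separated scales, with $X_1$ the stiffest. A gradient step of bounded length can then move $X_{j+1}$ appreciably only when the partial derivative in $X_j$ is almost zero. Finding such a zero is a bisection problem and takes about $\log\kappa$ moves of $X_j$. If each new value of $X_{j+1}$ brings an independent problem in the first $j$ coordinates, these costs multiply. The one-dimensional building block is the classical bisection lower bound [15].

Very long steps, which BB-type methods do take, escape this argument. We use the last coordinate to neutralize them. The function is made very steep outside a cone whose apex is $x^*$, so that a very long step pushes the iterate away from the apex. There it meets a new, independent copy of the whole problem, and it cannot come back without solving one.

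### 2.2 A random family

Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\psi(t)=t\zeta(t)$, and let $C_0\ge2$ bound the first two derivatives of $\zeta$ and $\psi$. For integers $n\ge2$ and $K\ge1$, put
$$m=n-1,\quad N=K^m,\quad J=12n^2K,\quad M=2^J,$$
$$a=\frac1{2C_0},\qquad r_l=\Big(\frac a4\Big)^l,\qquad \rho=\frac{r_J}{40C_0^2NM}.$$
Let $\gamma_0=1$, $\delta_j=\rho^3\gamma_{j-1}$ and $\gamma_j=\delta_j\gamma_{j-1}/2$. Write points of $\mathbb R^j$ as $X=(Y,t)$ with $t\in\mathbb R$, and define
$$Q_1(t)=\tfrac12t^2,\qquad Q_j(Y,t)=\delta_jQ_{j-1}(Y)+\tfrac12t^2 .$$
The Hessian of $Q_j$ is diagonal with entries in $[\gamma_j,1]$. Let $\mathcal H_j$ be the set of $H\in C^\infty(\mathbb R^j)$ satisfying everywhere
$$|H|,\ \|\nabla H\|,\ \|\nabla^2H\|\le1,\qquad \nabla^2(Q_j+H)\succeq\gamma_jI .$$
This set is convex and contains $0$.

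**Lemma 1 (Gluing property).** *Let $H,H'\in\mathcal H_j$, $0<r\le1/(40C_0^2)$ and $\delta=r^3\gamma_j$. Let $s$ be smooth on an interval, with values in $[0,1]$, $|s'|\le C_0/r$ and $|s''|\le C_0^2/r^2$. Put*
$$G(Y,t)=\delta\big[(1-s(t))H(Y)+s(t)H'(Y)\big].$$
*Then $|G|,\|\nabla G\|,\|\nabla^2G\|\le\frac13$ and $|\partial_tG|\le r$. If $\varphi''\ge\frac12$, then the Hessian of $\varphi(t)+\delta Q_j(Y)+G(Y,t)$ is at least $\operatorname{diag}(\frac12\delta\gamma_jI,\frac14)$.*

*Proof.* The first three quantities are at most $\delta(1+2C_0/r+2C_0^2/r^2)\le5C_0^2r$, and $|\partial_tG|\le2\delta C_0/r\le r$. The Hessian form at a vector $(v,w)$ is at least
$$\delta\gamma_j\|v\|^2-\frac{4\delta C_0}{r}\|v\||w|+\Big(\frac12-\frac{2\delta C_0^2}{r^2}\Big)w^2\ \ge\ \frac{\delta\gamma_j}2\|v\|^2+\Big(\frac12-10C_0^2r\Big)w^2 .\qquad\square$$

We next define *random walls of thickness $r$*. For $i\in\mathbb Z$, *block $i$* is $[iMr,(i+1)Mr]$. Choose the numbers $b_i$ independently and uniformly from $\{iMr+lr:\ l=0,\dots,M-1\}$. *Wall $i$* is $[b_i,b_i+r]$ and *room $i$* is $[b_i+r,b_{i+1}]$. Put
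$$s_i(t)=1-\zeta\big(\max\{t-b_i,0\}/r\big),\qquad \chi_i=s_i-s_{i+1}.$$
Then $\chi_i=1$ on room $i$, and $\chi_i=0$ outside $[b_i,b_{i+1}+r]$. On block $i$, only $\chi_{i-1}=1-s_i$ and $\chi_i=s_i$ can be nonzero. Changing $b_i$ changes these functions only on block $i$.

Take independent uniform signs $\xi_0,\dots,\xi_{J-1}$. Set $c_0=0$, $c_{l+1}=c_l+a\xi_lr_l$ and
$$\varphi(t)=\frac{t^2}2-a\sum_{l<J}\xi_lr_l^2\,\psi\Big(\frac{t-c_l}{r_l}\Big).$$
The $l$-th term is supported in $|t-c_l|\le r_l$. It is linear on $|t-c_l|\le r_l/2$, and this interval contains $c_J$ and the supports of all later terms. Hence
$$\varphi''\in[\tfrac12,\tfrac32],\qquad \varphi'(c_J)=0, \tag{4}$$
and $\varphi-t^2/2$ and its first two derivatives are bounded by $\frac23$.

Define random functions by $F_1=\varphi$ and, for $2\le j\le m$,
$$F_j(Y,t)=\varphi(t)+\delta_jQ_{j-1}(Y)+\delta_j\sum_{i\in\mathbb Z}\chi_i(t)H_i(Y). \tag{5}$$
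Here the walls have thickness $\rho$, each $H_i$ is distributed as $F_{j-1}-Q_{j-1}$, and the signs, the walls and the $H_i$ are all independent. By Lemma 1 and induction, $F_j-Q_j\in\mathcal H_j$.

### 2.3 Nested bisection

The *cube* of a point $X$ is $\{X':\|X'-X\|_\infty\le\rho\}$. A *walk* in dimension $j$ assigns to each $F\in Q_j+\mathcal H_j$ a sequence $X^0,X^1,\dots$ in $\mathbb R^j$ with the following two properties.

- **(W1)** $X^0$ does not depend on $F$. If $F'$ agrees with $F$ on the cubes of $X^0,\dots,X^k$, then $F'$ yields the same points $X^0,\dots,X^{k+1}$.
- **(W2)** If $i<j$, $|\partial_iF(X^k)|\ge\gamma_j$ and $|X^k_{i+1}|\le3$, then $|X^{k+1}_{i+1}-X^k_{i+1}|\le\rho/N$.

The walk *succeeds* if $|\partial_jF(X^k)|<\gamma_j$ for some $k<K^j$. To *freeze* a sequence at a point means to repeat that point forever. Each cube involves only finitely many of our discrete random variables, so all events below are measurable.

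**Lemma 2 (Nested bisection).** *For $1\le j\le m$, every walk in dimension $j$ succeeds on $F_j$ with probability at most $p_j=jN^{j-1}p$, where $p=12N/M+8^K(2/3)^J$.*

*Proof.* We use induction on $j$. Write $X^k=(Y^k,t^k)$. Call an index $k<K^j$ *fresh* if $|t^k|\le2$ and $|t^k-t^{k'}|>4M\rho$ for all $k'<k$. Steps 1 and 2 show that, with high probability, there are at most $K$ fresh indices. For $j=1$ this is trivial and these steps are omitted.

*Step 1: fresh points avoid the walls.* Consider the first $k<K^j$, if any, for which $t^k$ is within $2\rho$ of block $i$. By (W1), neither the existence of this index nor the value $t^k$ depends on $b_i$. Given all other random variables, $t^k$ is therefore within $2\rho$ of wall $i$ with probability at most $6/M$.

A fresh point within $2\rho$ of wall $i$ must be this first point, and at most $2N$ blocks are approached. So, outside an event of probability $12N/M$, every fresh point is more than $2\rho$ from all walls.

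*Step 2: the walk is delayed at each fresh point.* Fix $i$ and condition on all random variables except $H_i$. Consider the first $k<K^j$ for which $t^k$ is within $\rho$ of $[b_i,b_{i+1}+\rho]$. This index and $X^k$ do not depend on $H_i$. Suppose that $|t^k|\le2$ and that $t^k$ lies in room $i$, more than $2\rho$ from its walls.

For an arbitrary $H_i\in\mathcal H_{j-1}$, put $F=Q_{j-1}+H_i$ and follow $Y^k,Y^{k+1},\dots$. Freeze this sequence at its first point with $|\partial_{j-1}F|<\gamma_{j-1}$, or after $K^{j-1}$ points.

In room $i$ we have $F_j=\varphi+\delta_jF$, and $\delta_j\gamma_{j-1}\ge\gamma_j$. So (W2) and induction show that $t$ stays within $\rho$ of $t^k$ up to the freezing point, and all the cubes lie over room $i$. The frozen sequence therefore inherits (W1) and (W2). It is a walk in dimension $j-1$, and it succeeds with probability at most $p_{j-1}$.

At most $N$ rooms start such a walk, so outside an event of probability $Np_{j-1}$ none of these walks succeeds. Every fresh point that is more than $2\rho$ from all walls starts one of them. If that walk does not succeed, the next $K^{j-1}-1$ indices are not fresh. Outside the two exceptional events there are thus at most $K$ fresh indices.

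*Step 3: $K$ fresh points do not locate $c_J$.* Condition on all random variables except $\xi$. Let $E$ be the set of sign vectors for which there are at most $K$ fresh indices and $|t^k-c_J|\le r_J$ for some $k<K^j$.

The intervals $|t-c_l|\le2r_l$ are nested. Let the *depth* of $t$ be the number of those with $l<J$ that contain $t$. If $t$ has depth $d$, then:

- $\xi_0,\dots,\xi_{d-1}$ determine $\varphi$ on $[t-r_J,t+r_J]$, since the later terms vanish there;
- $\xi_l=\operatorname{sign}(t-c_l)$ for $l<d-1$, since $2r_{l+1}<ar_l$.

Every $t^k$ with $k<K^j$ is within $4NM\rho\le r_J-\rho$ of some $t^{k'}$, $k'\le k$, that is fresh or has depth $0$.

For $\xi\in E$, record at each fresh index the largest depth $D$ of a fresh point so far, together with the sign $\xi_{D-1}$. Pad this list to length $K$ by repeating its last entry. The last value of $D$ is $J$, because some fresh point is within $2r_J$ of $c_J$.

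Take two vectors in $E$ with the same list. By the two facts above, (W1) and induction on $k$, they produce the same points and share their first $D$ signs at each stage. Hence they are equal. Since $D$ is nondecreasing,
$$|E|\le\binom{J+K}{K}2^K\le 3^K\Big(\frac43\Big)^{J+K}2^K=8^K\Big(\frac43\Big)^J .$$
So $E$ has probability at most $8^K(2/3)^J$.

Outside the three exceptional events, $|t^k-c_J|>r_J$ for all $k<K^j$. Then (4) and Lemma 1 give $|\partial_jF_j(X^k)|\ge r_J/2-\rho\ge\gamma_j$. The exceptional probability is at most $p$ for $j=1$, and at most $p+Np_{j-1}\le p_j$ for $j\ge2$. $\square$

## 3 A lower bound for all stepsize rules

### 3.1 Long steps

Write $x=(u,z)\in\mathbb R^m\times\mathbb R$. Subscripts $u$ and $z$ denote the corresponding parts of other vectors. Let $\mathcal C=\{\|u\|\le z\}$, and let $P$ be the projection onto $\mathcal C$. The last coordinate of $Px$ is
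$$Z(x)=\max\Big\{z,\ \frac{z+\|u\|}2,\ 0\Big\},$$
and $(Px)_u$ is the nonnegative multiple of $u$ with norm $\min\{\|u\|,Z(x)\}$. At a boundary point $y\ne0$, the normal cone $N_{\mathcal C}(y)$ is generated by $(y_u/y_z,-1)$.

**Lemma 3 (Repelling property).** *Let $0<\sigma\le\theta\le\frac1{100}$ and $y\in\mathcal C\setminus\{0\}$. Let $v$ satisfy $0\le v_z\le\sigma\|v_u\|$, and also $y_u^Tv_u\ge0$ if $y\in\partial\mathcal C$. Let $x'=y-\alpha g$ with $g\in v+N_{\mathcal C}(y)$ and $\alpha\in\mathbb R$. Then*
$$Z(x')\ge(1-4\sigma)y_z .$$
*If moreover $Z(x')\le(1+6\theta)y_z$, then there are scalars $\lambda,\hat\alpha$ with*
$$(Px')_u=\lambda y_u-\hat\alpha v_u,\qquad|\lambda-1|\le30\theta,\qquad|\hat\alpha|\,\|v_u\|\le4y_z .$$

*Proof.* By scaling, let $y_z=1$. Write $g=v+\beta(y_u,-1)$, where $\beta\ge0$, and $\beta=0$ unless $\|y_u\|=1$. Put $x'=(u',z')$ and $Z'=Z(x')$.

Suppose first that $c=\alpha\beta\ge0$, and let $h=|\alpha|\|v_u\|$. Then
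$$u'=(1-c)y_u-\alpha v_u,\qquad z'\ge1+c-\sigma h,\qquad\|u'\|\ge h-1-c .$$
If $h>4$, then $Z'\ge(1-\sigma)h/2>1+6\theta$, and we are done. If $h\le4$, then $Z'\ge z'\ge1+c-4\sigma$, which proves the first claim.

Now let $Z'\le1+6\theta$. Then $c\le10\theta$ and $Z'-z'\le10\theta$. We have $(Px')_u=\lambda'u'$, where $\lambda'=1$ if $x'\in\mathcal C$. Otherwise $\|u'\|\ge Z'\ge\frac12$ and $\lambda'=1-(Z'-z')/\|u'\|\ge1-20\theta$. Take $\lambda=\lambda'(1-c)$ and $\hat\alpha=\lambda'\alpha$.

Suppose next that $c=-\alpha\beta>0$, so that $\alpha<0$ and $\|y_u\|=1$. Then $z'\ge1-c$ and $u'=(1+c)(y_u+sv_u)$ with $s=|\alpha|/(1+c)$. The number $\ell=\|y_u+sv_u\|$ satisfies $\ell^2\ge1+s^2\|v_u\|^2$. Hence
$$Z'\ge\frac{1-c+(1+c)\ell}2\ge\frac{1+\ell}2\ge1 .$$
If $Z'\le1+6\theta$, then $\ell\le1+12\theta$ and $s\|v_u\|\le1$. Also $(Px')_u=\lambda(y_u+sv_u)$ with $\lambda\ell=\min\{\|u'\|,Z'\}\in[1,1+6\theta]$. Take $\hat\alpha=-\lambda s$. $\square$

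### 3.2 The objective function

Put $\gamma=\gamma_m$ and define, in this order,
$$\theta=\frac\rho{250N},\quad\tau=\frac\theta M,\quad\delta=\tau^3\gamma,\quad\sigma=\frac\tau{16N},\quad w_m=\frac{\sigma\delta\gamma}6,$$
$$w_j=\theta\gamma w_{j+1}^2\ \ (j<m),\qquad\nu=\frac{\theta\gamma w_1}2,\qquad\Lambda=\frac8{\nu w_1^2}.$$
With absolute constants, $\log(1/\rho)=O(J)$, $\log(1/\gamma)=O(2^nJ)$ and $\log\Lambda=O(4^nJ)$. So there is an absolute constant $C$ with
$$\log_2(5\Lambda)\le C\,5^nK. \tag{6}$$

Let $W=\operatorname{diag}(w_1,\dots,w_m)$ and $R_i=e^{i\theta}$. Take random walls of thickness $\tau$, and independent copies $H_i$, $i\ge-1$, of $F_m-Q_m$. Define
$$q(u,z)=\frac{z^2}2+\delta Q_m(W^{-1}u)+\delta\sum_{i\ge-1}\chi_i(\log z)\,R_i^2\,H_i\big(W^{-1}u/R_i\big),$$
where the sum is $0$ for $z\le e^{-\theta}$. Our objective is the Moreau envelope
$$f(x)=\min_{y\in\mathcal C}\Big\{q(y)+\frac\Lambda2\|x-y\|^2\Big\}. \tag{7}$$
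Smoothing by infimal convolution is a standard device in lower bounds; see [9].

We use the following facts [3]. If $q$ is differentiable and $\mu'$-strongly convex, then $f$ is $(1/\mu'+1/\Lambda)^{-1}$-strongly convex and has a $\Lambda$-Lipschitz gradient. The minimizer $y$ in (7) satisfies
$$\nabla f(x)=\Lambda(x-y)\in\nabla q(y)+N_{\mathcal C}(y). \tag{8}$$

For the iterates (2), let $h_k=\log Z(x_k)\in[-\infty,\infty)$. We say that $x_k$ is *inside room $i$* if $b_i+2\tau<h_k<b_{i+1}-\tau$. In that case we put $X^k=W^{-1}(Px_k)_u/R_i$. We call $x_k$ *regular* if it is inside a room $i\ge-1$ and $|\partial_m(Q_m+H_i)(X^k)|\ge\gamma$.

**Lemma 4 (One step).** *The following hold for all positions of the walls and all $H_i\in\mathcal H_m$.*

1. *$f\in\mathcal F_n(\frac15,\Lambda)$, with minimizer $0$ and minimum value $0$. Near a point $x$, the function $f$ is determined by the values of $q$ near the closed ball with center $Px$ and radius $\nu Z(x)$.*
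2. *If $x_k$ is regular, then $h_{k+1}\ge h_k-\tau/N$ for every $\alpha_k\in\mathbb R$.*
3. *If in addition $x_k$ and $x_{k+1}$ are inside the same room $i$, then $X^k$ and $X^{k+1}$ satisfy (W2) for $F=Q_m+H_i$.*

*Proof.* When $\log z$ lies in block $i\ge-1$, use the variables $X=W^{-1}u/R_i$ and $t=z/R_i\ge1$. Then
$$q=R_i^2\Big[\tfrac12t^2+\delta\big(Q_m+(1-s)\tilde H+sH_i\big)(X)\Big].$$
Here $s=s_i(\log(R_it))$ and $\tilde H(X)=e^{-2\theta}H_{i-1}(e^\theta X)$, with $H_{-2}=0$. The function $\tilde H$ lies in $\mathcal H_m$, so Lemma 1 applies with $r=\tau$. Since $w_j\le\delta\gamma$, it gives
$$\tfrac14I\preceq\nabla^2q\preceq 2w_1^{-2}I .$$
The same bounds hold for $z\le e^{-\theta}$. As $q(0)=0$ and $\nabla q(0)=0$, the first sentence of part 1 follows.

By (8), $y=P(x-\nabla q(y)/\Lambda)$. Hence $\|y-Px\|\le\nu\|y\|/4$. Since $\|Px\|\le\sqrt2Z(x)$, we get
$$\|y-Px\|\le\nu Z(x)/2. \tag{9}$$
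Thus, for points near $x$, the minimization in (7) can be restricted to any given neighbourhood of the stated ball. This proves part 1.

Now let $x_k$ be regular and inside room $i$. Put $R=R_i$ and $F=Q_m+H_i$. Let $y$ be the minimizer in (7) for $x_k$, and let $Y=W^{-1}y_u/R$. By (9), $\log y_z$ lies in room $i$, $R/2\le y_z\le3R$, and $\|Y-X^k\|\le\theta\gamma$. In particular,
$$v:=\nabla q(y)=\big(\delta RW^{-1}\nabla F(Y),\ y_z\big).$$
Since $\|\nabla^2F\|\le2$,
$$|\partial_jF(X^k)|\ge\gamma\quad\Longrightarrow\quad\|v_u\|\ge\frac{\delta R\gamma}{2w_j}. \tag{10}$$
For $j=m$ this gives $0\le v_z\le\sigma\|v_u\|$. If $y\in\partial\mathcal C$, then $\|Y\|\ge1/(2w_m)\ge1/\gamma$, and so
$$y_u^Tv_u=\delta R^2\,Y^T\nabla F(Y)\ge\delta R^2(\gamma\|Y\|^2-\|Y\|)\ge0 .$$
By (8), $x_{k+1}=y-(\alpha_k-1/\Lambda)g_k$, so Lemma 3 applies. As $\nu\le\sigma$, it gives $Z(x_{k+1})\ge(1-5\sigma)Z(x_k)$. This proves part 2.

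In part 3 we have $Z(x_{k+1})\le e^{2\theta}Z(x_k)\le(1+6\theta)y_z$. Suppose that $j<m$, $|\partial_jF(X^k)|\ge\gamma$ and $|X_{j+1}^k|\le3$. Lemma 3 and (10) give
$$X^{k+1}_{j+1}=\lambda Y_{j+1}-\frac{\hat\alpha\,\delta\,\partial_{j+1}F(Y)}{w_{j+1}^2},\qquad|\hat\alpha|\le\frac{24w_j}{\delta\gamma}.$$
Here $|Y_{j+1}|\le4$ and $|\partial_{j+1}F(Y)|\le|Y_{j+1}|+1\le5$. Therefore
$$|X^{k+1}_{j+1}-X^k_{j+1}|\le\theta+120\theta+120\theta\le\rho/N.\qquad\square$$

### 3.3 The main result

**Theorem 1 (Lower bound).** *Let $n\ge2$, $0<\mu\le L$, $x_0\ne x^*$ and $K=\lfloor\log_2\kappa/(C5^n)\rfloor$. There is a probability distribution on the functions in $\mathcal F_n(\mu,L)$ with minimizer $x^*$ and minimum value $0$ that has the following property. For every stepsize rule, with probability at least $0.99$,*
$$\|x_k-x^*\|\ge0.99\,\|x_0-x^*\|\qquad\text{for all }k\le K^{n-1}.$$

*Proof.* We may assume $K\ge1$. After a similarity transformation, $x^*=0$ and $x_0=(0,1)$. By (6) and Lemma 4, $5\mu f\in\mathcal F_n(\mu,L)$. The factor $5\mu$ can be absorbed into the rule, so we work with $f$. By conditioning on its random bits, we may take the rule to be deterministic. We exclude two events.

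*Landing near a wall.* For $i\ge-1$, let $k_i$ be the first index with $h_{k_i}\ge b_i-\tau$. Let $A_i$ be the event that $k_i<N$ and $h_{k_i}\le b_i+3\tau$.

Condition on all random variables except $b_i$. By Lemma 4(1), the iterates up to $x_{k_i}$ are those of the trajectory obtained with the largest possible value of $b_i$. So $A_i$ requires $[b_i-\tau,b_i+3\tau]$ to contain one of $N$ fixed numbers. This leaves at most $5N$ of the $M$ values of $b_i$.

Moreover, $A_i$ requires some $h_k$ with $k<N$ to come within $3\tau$ of block $i$. That event does not depend on $b_i$, and it occurs for at most $2N$ blocks. Hence $A=\bigcup_iA_i$ has probability at most $10N^2/M$.

*Solving the problem in a room.* Fix $i\ge-1$ and condition on all random variables except $H_i$. Let $k$ be the first index with $h_k\in[b_i-\tau,b_{i+1}+2\tau]$. Neither $k$ nor $x_k$ depends on $H_i$. Suppose that $k<N$ and that $x_k$ is inside room $i$.

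For an arbitrary $H_i\in\mathcal H_m$, follow $X^k,X^{k+1},\dots$. Freeze this sequence at the first iterate that is not regular, or whose successor is not inside room $i$.

For an iterate inside room $i$, the ball in Lemma 4(1) lies over that room. In the variables $X$ it stays within $\theta\gamma<\rho$ of the current point. So the frozen sequence satisfies (W1). It satisfies (W2) by Lemma 4(3).

At most $N$ rooms start such a walk. By Lemma 2, the event $B$ that one of these walks succeeds has probability at most $Np_m$.

*Conclusion.* Since $N\le2^{nK}$ and $(2/3)^{12}<2^{-7}$,
$$\Pr(A\cup B)\le23mN^n8^K(2/3)^J\le2^{4n^2K-7n^2K}<0.01 .$$

Assume that neither event occurs, and suppose that $T<N$ is the first index for which $x_T$ is not regular. By Lemma 4(2), $h_{k'}\ge h_k-\tau$ whenever $k\le k'\le T$. Hence, for all $i\ge-1$ and $k\le T$,
$$h_k<b_i-\tau\ \text{ if }k<k_i,\qquad h_k>b_i+2\tau\ \text{ if }k\ge k_i .$$
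Since $k_{-1}=0$, the iterates $x_0,\dots,x_T$ are inside rooms whose indices are nondecreasing and at least $-1$. The walk of the last of these rooms therefore reaches $X^T$, and it succeeds there. This contradicts the exclusion of $B$.

So $x_0,\dots,x_{N-1}$ are all regular. For every $k\le N$ we get $\|x_k\|\ge Z(x_k)\ge e^{-\tau}\ge0.99$. $\square$

**Corollary 1.** *No stepsize rule halves the distance to the minimizer, with probability at least $\frac12$ on every $f\in\mathcal F_n(\mu,L)$, within a number of iterations polynomial in $n$ and $\log\kappa$.*

*Moreover, fix $n\ge2$ and consider convex functions with $L$-Lipschitz gradient and $\|x_0-x^*\|\le R$. Every rule needs $\Omega(\log^{n-1}(LR/\epsilon))$ iterations in the worst case to reach $\|g_k\|\le\epsilon$. For $n\ge3$, no rule has a uniform linear rate on this class.*

*Proof.* For a polynomial of degree $d$, apply Theorem 1 with $n=d+2$ and let $\kappa\to\infty$. For the second statement, take $\|x_0-x^*\|=R$ and $\mu=2\epsilon/R$, and use $\|g_k\|\ge\mu\|x_k-x^*\|$. $\square$

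## 4 A method attaining the bound

We now show that the exponent in Theorem 1 cannot be increased. The notation of Sections 2 and 3 is no longer in force. We use normalized steps with geometrically decreasing lengths, as in Shor's subgradient method [16]:
$$x_{k+1}=x_k-h_ke_k,\qquad e_k=g_k/\|g_k\|,\qquad h_k>0 .$$

### 4.1 Normalized steps

A *segment* $x_a,\dots,x_b$ has *length* $\sum h_k$, *noise* $\delta=(\sum h_k^2)^{1/2}$ and *displacement* $D=\|x_b-x_a\|$. The sums run over $a\le k<b$. A point $z$ is a *target* if $f(z)\le f(x_k)$ throughout the segment. We have
$$\|x_b-z\|^2+2\sum h_ke_k^T(x_k-z)=\|x_a-z\|^2+\delta^2, \tag{11}$$
and for a target every term of the sum is nonnegative, by convexity.

So the distance to a target never grows by more than $\delta$. A *best* iterate, meaning one with least function value, is a target and lies within $\delta$ of $x_b$. Consequently every iterate lies within $D+3\delta$ of $x_b$.

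The next lemma adapts the length bound for self-contracted curves [14, 5].

**Lemma 5 (Bounded variation).** *Split a segment of displacement $D$ into consecutive pieces with displacements $D_i$ and noises $\delta_i$. Then*
$$\sum D_i\le\Gamma\Big(D+\sum\delta_i\Big),\qquad\Gamma=24(n+1)(4n+5)^n .$$

*Proof.* Let $y_0,\dots,y_M$ be the endpoints of the pieces. Put $c=1/(n+1)$ and $S_{ij}=\delta_i+\dots+\delta_{j-1}$.

Fix $i$. For $j>i$, let $y_i+v_j$ be a best iterate between $y_i$ and $y_j$. By (11),
$$\|y_j-y_i-v_j\|\le S_{ij},\qquad D_i\le2\|v_j\|+\delta_i,\qquad 2v_j^Tv_{j'}\ge\|v_j\|^2-S_{ij}^2\quad(j\le j').$$
So the unit vectors $v_j/\|v_j\|$ with $\|v_j\|>S_{ij}$ have pairwise nonnegative inner products. If there are any, Carathéodory's theorem shows that the point of least norm in their convex hull has norm at least $\sqrt c\ge c$. Its direction has inner product at least $c$ with each of them.

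Take a $\frac c2$-net of the unit sphere with at most $(4n+5)^n$ points. Some $\vartheta_i$ in the net satisfies $\vartheta_i^Tv_j\ge\frac c2\|v_j\|$ whenever $\|v_j\|>S_{ij}$. For the remaining $j$ we have $\vartheta_i^Tv_j\ge-S_{ij}$. In both cases,
$$\vartheta_i^T(y_j-y_i)\ge\frac c4D_i-3S_{ij}\qquad(j>i).$$
For each net point $\vartheta$, apply this inequality from each index $i$ with $\vartheta_i=\vartheta$ to the next such index, and from the last one to $M$. The sum telescopes and gives $\frac c4\sum_{\vartheta_i=\vartheta}D_i\le D+6S_{0M}$. Summing over the net proves the lemma. $\square$

### 4.2 The method

Set $\ell_0=1$ and, for $r=1,\dots,n$,
$$\sigma_r=n^{-n}\eta_1\cdots\eta_{r-1},\quad q_r=\Big\lceil\frac{300\Gamma^2}{\sigma_r}\Big\rceil,\quad\ell_r=2q_r\ell_{r-1},\quad\eta_r=\frac{\sigma_r}{100n\ell_r}.$$
The method takes a long step when the current direction $e$ is new, and otherwise looks for a new direction with shorter steps.

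> **Algorithm 1.** Input: $x_0$, $\mu$ and $R\ge\|x_0-x^*\|$.
>
> For $d=R,R/2,R/4,\dots$, run SWEEP$(n,d)$, abandoning it as soon as the gradient norm is at most $\mu d/2$.
>
> **SWEEP$(r,d)$.** Set $h=d/q_r^2$ and $W=\{0\}$. Carry out $q_r^3$ *pieces*, each as follows.
> - If $W=\{0\}$ or $\operatorname{dist}(e,W)>\eta_{\dim W}$, replace $W$ by $W+\operatorname{span}\{e\}$ and take a *long step* of length $h$. Then, if $\dim W=r$, reset $W=\{0\}$.
> - Otherwise call SEARCH$(W,h)$.
>
> **SEARCH$(V,d)$**, with $r=\dim V$. Run SWEEP$(r,d)$, and return if its displacement is at least $d$. Otherwise run SWEEP$(r,d/2)$, SWEEP$(r,d/4)$, and so on. Whenever $\operatorname{dist}(e,V)>\eta_r$, return at once, abandoning all nested calls.

A sweep is *completed* if it is not abandoned. Put $\beta=1/(12\Gamma)$. Any initial part of the sequence SWEEP$(r,d)$, SWEEP$(r,d/2),\dots$ has
$$\text{noise}\le\beta d,\qquad\text{length}\le\ell_rd. \tag{12}$$
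Indeed, by induction on $r$, each piece has noise at most $h$ and length at most $\ell_{r-1}h$. So SWEEP$(r,d)$ has squared noise at most $d^2/q_r$ and length at most $q_r\ell_{r-1}d$. Summing the geometric series gives (12).

**Lemma 6 (Contraction property).** *Consider a completed SWEEP$(r,d)$ with displacement at most $3d$. Its length is at least $2d$.*

*Suppose further that its directions are within $\eta_r$ of an $r$-dimensional subspace $V$. Let $z$ be a target within $2d$ of the starting point, with $\operatorname{dist}(x_k-z,V)\le\eta_r\ell_rd$ for all its iterates. Then some iterate is within $d/10$ of $z$.*

*Proof.* We drop the subscript $r$. A search with displacement less than $h$ is followed by a long step, unless it is the last piece. So the displacements of the pieces satisfy $\sum D_i\ge q^3h/3=qd/3\ge2d$.

Let $B$ be the number of long steps. Lemma 5 and (12) give
$$\sum D_i\le\Gamma(3d+Bh+\beta qd)\le qd/6+\Gamma Bh .$$
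Hence $Bh\ge qd/(6\Gamma)$ and $\sum D_i\le2\Gamma Bh$.

The resets of $W$ divide the long steps into groups of $r$, and at least $B/(2n)$ groups are complete. For such a group, let $U$ be the matrix of its directions and $y$ its first point. Let $\Delta$ be the sum of the $D_i$ from its first long step to its last. Then
$$\|U^T(y-z)\|\le\sum_{k\text{ in the group}}e_k^T(x_k-z)+n\Delta .$$
By (11), the right-hand sides add up to at most $5d^2/(2h)+2n\Gamma Bh$. So for some group,
$$\|U^T(y-z)\|\le\frac{5nd^2}{Bh}+4n^2\Gamma h\le\frac{34n^2\Gamma d}q\le\frac{\sigma d}{50}.$$

The singular values of $U$ are at most $\sqrt n$, and their product is at least $\eta_1\cdots\eta_{r-1}$. So they are all at least $\sigma$. Projecting the columns onto $V$ changes $U$ by at most $n\eta\le\sigma/2$. Since $\dim V=r$, it follows that $\|U^Tv\|\ge\sigma\|v\|/2$ for $v\in V$.

Write $y-z=v+v'$ with $v\in V$ and $\|v'\|\le\sigma d/(100n)$. Then $\|v\|\le2(\frac1{50}+\frac1{100})d$, and so $\|y-z\|\le d/10$. $\square$

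**Lemma 7 (Cost of a search).** *As long as all gradient norms exceed $\epsilon$, a call SEARCH$(V,d)$ starts at most $2+\max\{0,\log_2(4Ld/\epsilon)\}$ sweeps of its own.*

*Proof.* Number these sweeps by $t=0,1,\dots$, and let $d_t=2^{-t}d$. We may assume that sweep $0$ is completed with displacement less than $d$. We claim that every completed sweep $t$ has displacement less than $d_t$.

Suppose that this holds for $t$ and fails for $t+1$. Let $y$ be the common endpoint of these two sweeps, and let $y'$ be the first later iterate with $\|y'-y\|\ge d_t/2$. Let $z$ be a best iterate between the start of sweep $t$ and $y'$.

If $z$ belongs to sweep $t$, then $\|z-y\|\le\beta d_t$. Otherwise $\|z-y\|\le d_t/2+\beta d_t$. So $z$ is within $2d_t$ of the start of sweep $t$. All directions used are within $\eta_r$ of $V$, so (12) supplies the remaining hypothesis of Lemma 6.

Thus some iterate of sweep $t$ is within $d_t/10$ of $z$. By (11), both $y$ and $y'$ are then within $d_t/5$ of $z$. This contradicts $\|y'-y\|\ge d_t/2$ and proves the claim.

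A completed sweep $t$, starting at $x_a$, now has length at least $2d_t$ and displacement less than $d_t$. So $e_k^Te_a<\frac12$ for one of its steps, and $\|x_k-x_a\|\le3d_t$. Therefore
$$\tfrac{\sqrt3}2\|g_a\|\le\|g_k-g_a\|\le3Ld_t .$$
This gives $\epsilon<4Ld_t$, which bounds $t$ as required. $\square$

**Theorem 2 (Upper bound).** *Let $f\in\mathcal F_n(\mu,L)$ and $0<\epsilon<1$. Algorithm 1 reaches $\|x_k-x^*\|\le\epsilon R$ within*
$$(q_1\cdots q_n)^3\,(5+\log_2\kappa)^{n-1}\,\lceil\log_2(1/\epsilon)\rceil$$
*iterations.*

*Proof.* Consider a round of the outer loop that starts within $d$ of $x^*$. By Lemma 7 with threshold $\mu d/2$, every search in this round starts at most $5+\log_2\kappa$ sweeps.

By induction on $r$, a search with $\dim V=r$ takes at most $(q_1\cdots q_r)^3(5+\log_2\kappa)^r$ steps. The round has at most $q_n^3$ pieces, and its searches have dimension at most $n-1$. This gives the stated cost per round.

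If the round is abandoned, then $\|x_k-x^*\|\le\|g_k\|/\mu\le d/2$. If it is completed, its displacement is at most $3d$ by (11). Lemma 6 with $V=\mathbb R^n$ and $z=x^*$, followed by (11), shows that it ends within $d/10+\beta d\le d/2$ of $x^*$. $\square$

**Corollary 2.** *For every fixed $n\ge2$, the optimal worst-case number of iterations in which a stepsize rule, given $\mu$, $L$ and $\|x_0-x^*\|$, halves the distance to the minimizer on $\mathcal F_n(\mu,L)$ is $\Theta((\log\kappa)^{n-1})$ as $\kappa\to\infty$. This order is unchanged by randomization, by negative stepsizes, or by knowledge of $x^*$.*

## 5 Conclusions

We have found what replaces quadratic termination for general smooth strongly convex functions in fixed dimension. On quadratics, $n$ gradient steps reach the minimizer. On general functions, halving the error takes $\Theta((\log\kappa)^{n-1})$ steps with the best stepsize rule. Hence no rule of BB type, whatever its memory or its termination property on quadratics, has a polynomial worst-case bound like that of cutting plane methods.

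These are worst-case results, and the constants of Algorithm 1 are far too large for practical use. Two questions remain open. The first is whether the factor $\log(1/\epsilon)$ in Theorem 2 must multiply $(\log\kappa)^{n-1}$ at high accuracy. The second is how the exponent changes when line searches with additional trial points are allowed, as in the globalized methods of [11].
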